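# A Short Proof That Deep Networks Classify Data on Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Buchanan, Gilboa and Wright proved that a sufficiently deep and wide ReLU network, trained by gradient descent, separates two disjoint closed curves on the sphere. The core of their work is the construction of a *certificate*: a small approximate solution of an integral equation for the neural tangent kernel (NTK). We give a short, elementary proof of their certificate theorem and recover their generalization theorem. Our certificate solves a single ridge-regularized equation. Sliding it along the curves shows that it varies slowly, and positive semidefiniteness shows that the kernel is large on slowly varying functions. The necessary estimates for the deep kernel come from one telescoping sum. The hypotheses also improve: the depth need only be polynomial in the geometric parameters, where the original bound is exponential in length and curvature.

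## 1 Introduction

Many data sets lie near low-dimensional manifolds, and one would like to know how their geometry determines the size of the network needed to classify them. The *two curve problem* is a basic test case. Each class is a curve on the unit sphere, and a network trained on finitely many samples must label every point of both curves correctly.

Buchanan, Gilboa and Wright [1] reduced this problem to the existence of a certificate. Wang, Buchanan, Gilboa and Wright [2] then constructed certificates for general curves. Their proof, the only one we know of, has four stages:

1. Remove the constant part of the kernel, split the domain into four regions, and invert on a low-frequency Fourier subspace by a Neumann series.
2. Differentiate that series three times to control the error outside the subspace.
3. Restore the constant part by an iteration that uses two subspaces.
4. Support these steps with kernel asymptotics that have sharp leading constants.

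We replace all four stages by two inequalities for the function $(\boldsymbol K+\lambda)^{-1}\zeta$, where $\boldsymbol K$ is the normalized kernel operator and $\zeta$ is the target. Our proof of the certificate theorem uses only calculus and elementary Hilbert space facts, and it quotes no lemma of [1] or [2]. To pass from certificates to gradient descent, we use the same results of [1] that [2] uses.

### 1.1 Related Work

**Certificates.** The problem formulation and geometric parameters are those of [1, 2]. We also take two ideas from [2]. One is that the kernel's inverse-distance profile produces a gain of $\log L$ at depth $L$. The other is to differentiate the kernel while moving both arguments along the curves [2, §E.2]. The order of decay of the iterated angles, which we rederive, is in [1, Lemmas C.12–C.13].

**Positive kernels and translations.** That power series with nonnegative coefficients give positive semidefinite kernels on spheres goes back to Schoenberg [3]. Such expansions are well known for network kernels [4, 5], including the NTK [6]. Ridge regularization is classical, and deducing regularity by comparing a solution with its translates is in the spirit of Nirenberg's method of translations [7]. The identity (B.6) is the usual Dirichlet form identity. Our contribution is to combine these tools for the certificate problem, together with the telescoping proof of the kernel bounds.

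## 2 Problem Formulation

**Notation.** We write $|x|$ for the Euclidean norm and $\angle(x,y)=\arccos\langle x,y\rangle$. For real functions on the curves, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of arc length $dx$. A bold letter denotes the integral operator of a kernel, with respect to arc length unless a measure appears as a subscript. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 The Two Curve Problem

Let $n_0\ge3$. Let $\mathcal M=\mathcal M_+\cup\mathcal M_-\subset\mathbb S^{n_0-1}$ consist of two disjoint smooth, regular, simple closed curves, with
$$\angle(x,y)\le\pi/2\qquad\text{for all }x,y\in\mathcal M .$$
The label $f_\star$ equals $\pm1$ on $\mathcal M_\pm$. The data distribution $\mu$ has a density $\rho$ with $0<\rho_{\min}\le\rho\le\rho_{\max}$.

The network $f_\theta$ is fully connected and bias-free, with $L$ hidden ReLU layers of width $n$. Its initial weights $\theta_0$ are independent, with law $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in the output layer. It is trained by gradient descent with step $\tau$ on the loss $\frac1{2N}\sum_{i=1}^N(f_\theta(x_i)-f_\star(x_i))^2$, where the $x_i$ are i.i.d. from $\mu$. The ReLU is assigned derivative $0$ at $0$.

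The initial error is $\zeta_0=f_{\theta_0}-f_\star$, and the NTK is $\Theta^{\rm NTK}(x,y)=\langle\nabla_\theta f_{\theta_0}(x),\nabla_\theta f_{\theta_0}(y)\rangle$. For deep, wide networks, these are close to
$$\zeta=-f_\star+\int f_{\theta_0}\,d\mu\qquad\text{and}\qquad \Theta=\frac n2K, \tag{2.1}$$
where $K(x,y)=F(\langle x,y\rangle)$ and
$$F(\cos t)=\sum_{\ell=0}^{L-1}\prod_{j=\ell}^{L-1}\Big(1-\frac{\varphi^{[j]}(t)}\pi\Big),\qquad \varphi(t)=\arccos\Big(\big(1-\tfrac t\pi\big)\cos t+\tfrac1\pi\sin t\Big).$$
Here $\varphi^{[j]}$ is the $j$-th iterate of $\varphi$. Note that $\zeta$ is constant on each curve.

**Certificate Problem.** *Find $g$ with norm of order at most $1/n$ such that $\boldsymbol\Theta_\mu[g]-\zeta$ has norm of order at most $1/L$.*

### 2.2 Key Geometric Properties

Orient both curves, and let dots denote derivatives in arc length. The maximum curvature $\kappa$ is the largest norm of the component of $\ddot x$ orthogonal to $x$. Put
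$$\hat\kappa=\max\{\kappa,2/\pi\},\qquad \tau_1=\frac1{\sqrt{20}\,\hat\kappa}.$$
Let $d_{\mathcal M}$ be the distance along the curves, which is infinite between different curves. Call $x,y$ *near* if $d_{\mathcal M}(x,y)<\tau_1$, and *far* otherwise. The *angle injectivity radius* of [2] is
$$\Delta=\inf\{\angle(x,y): x,y\text{ far}\}>0 .$$
The geometry enters our results only through
$$G=\operatorname{len}(\mathcal M)/\Delta^3 .$$

## 3 Main Results

**Theorem 3.1 (Certificates).** *There are absolute constants $C_0,C$ with the following property. Let $\mathcal M,\mu$ be as in Section 2.1, where the curves need only be $C^2$. Suppose that*
$$L\ge\max\{C_0,\ G^3,\ \rho_{\max}^6\}.$$
*Then for every $\zeta$ that is constant on each curve, there is $g:\mathcal M\to\mathbb R$ with*
$$\|g\|_{L^2_\mu}\le\frac{C\|\zeta\|_{L^2_\mu}}{\rho_{\min}\,n\log L},\qquad \|\boldsymbol\Theta_\mu[g]-\zeta\|_{L^2_\mu}\le\frac{\|\zeta\|_{L^\infty}}L .$$

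Theorem 3.1 of [2] has the same conclusion under the hypothesis
$$L\ge\max\Big\{e^{C'\operatorname{len}(\mathcal M)\hat\kappa},\ \big(\Delta\sqrt{1+\kappa^2}\big)^{-C''\operatorname{clover}(\mathcal M)},\ C'''\hat\kappa^{10},\ P,\ \rho_{\max}^{12}\Big\}.$$
The clover number counts near self-intersections. The polynomial $P$ is allowed degree $24$ in $\Delta^{-1}$, and degree $12$ in the length and the bounds on the third through fifth derivatives of the curves. Our theorem therefore implies theirs, with $P=C_0+\operatorname{len}(\mathcal M)^3\Delta^{-9}$, and the first three conditions are not needed.

**Theorem 3.2 (Generalization).** *There are absolute constants $A,A',A'',a>0$ with the following property. Let $\mathcal M,\mu$ be as in Section 2.1, let $0<\delta\le1/e$, and put*
$$C_\mu=\frac{\max\{\rho_{\min}^{19},\rho_{\min}^{-19}\}(1+\rho_{\max})^6}{\min\{\mu(\mathcal M_+),\mu(\mathcal M_-)\}^{11/2}} .$$
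*Suppose that*
$$L\ge A\max\big\{G^3,\ C_\mu\log^9(1/\delta)\log^{24}\big(C_\mu n_0\log(1/\delta)\big)\big\},$$
$$n=A'L^{99}\log^9(1/\delta)\log^{18}(Ln_0),\qquad N\ge L^{10},\qquad \frac{A''}{nL^2}\le\tau\le\frac a{nL}.$$
*Then, with probability at least $1-\delta$, the network obtained after $\lfloor L^{39/44}/(n\tau)\rfloor$ gradient steps has sign $f_\star$ everywhere on $\mathcal M$.*

This implies Theorem 3.2 of [2], with $P=G^3$. That theorem has a larger $C_\mu$ and additional exponential and clover conditions on $L$.

## 4 Proof Sketch

Take $\lambda=L^{-5/4}$ and solve
$$(\boldsymbol K+\lambda)v=\zeta .$$
The residual $\boldsymbol Kv-\zeta$ equals $-\lambda v$, so both claims of Theorem 3.1 reduce to $\|v\|\le C\|\zeta\|/\log L$. We obtain this bound in two steps. The full proof is in Appendices B and C.

### 4.1 Sliding the Solution

Let $v_h$ be the translate of $v$ by arc length $h$. Translation preserves $\|v\|$ and $\langle v,\zeta\rangle$. It follows that the energy $E(h)=\langle v_h,\boldsymbol Kv_h\rangle$ satisfies
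$$\lambda\|v_h-v\|^2\le E(h)-E(0).$$
Thus $E$ has a minimum at $0$. A crude bound on $E''$ then shows that $v$ changes little over distances below $L^{-5/6}$.

### 4.2 Positivity on Slowly Varying Functions

The Taylor coefficients of $F$ are nonnegative, so subtracting $F((1-r^2)\langle x,y\rangle)$ from $K$ can only decrease its quadratic form. The remaining kernel is nonnegative and concentrated at distances below $r$. Between distances $3/L$ and $r$ it is at least $c/|x-y|$.

For $r=L^{-7/8}$, its mass is therefore at least $c\log L$, while $v$ is almost constant at scale $r$. This gives
$$c\log L\,\|v\|^2\le\langle v,\boldsymbol Kv\rangle\le\langle v,\zeta\rangle\le\|v\|\|\zeta\| .$$

## 5 Discussion

**Why the depth becomes polynomial.** In [2], a local operator of size $\log L$ must dominate all interactions between distant parts of the curves. This forces $L$ to be exponential in the size of those interactions. Here they are almost entirely contained in a positive semidefinite kernel, which can be discarded. What remains of them carries the factor $r^2$, a negative power of $L$.

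**What is unchanged.** The width and sample requirements, as functions of $L$, are inherited from [1]. We do not simplify that paper's analysis of training, and we have not optimized the exponent in $G^3$.

## References

[1] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR 2021. arXiv:2008.11245.

[2] T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS 2021. arXiv:2107.14324.

[3] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9 (1942).

[4] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS 2016.

[5] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[6] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

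[7] L. Nirenberg. Remarks on strongly elliptic partial differential equations. *Comm. Pure Appl. Math.* 8 (1955).

## Appendix A. Proof of the Generalization Theorem

We deduce Theorem 3.2 from Theorem 3.1 and the results of [1] stated in Appendix D. The deduction follows [1, Proposition B.4] and [2, Appendix D].

Put $d=B\log(1/\delta)\log(nn_0)$, where $B$ is a large absolute constant. For large $A$ we have $\operatorname{len}(\mathcal M)\le G\le L\le n$. Since $L\ge\log(1/\delta)$, we also have $\log(nn_0)\le C\log(Ln_0)$. Hence the hypotheses of Theorem D.2 hold. Outside an event of probability $3e^{-cd}\le\delta/2$, it gives
$$\|\Theta-\Theta^{\rm NTK}\|_{L^\infty}\le Cn/L,\qquad \|\zeta\|_{L^\infty}\le2\sqrt d,\qquad \|\zeta_0-\zeta\|_{L^\infty}\le C\sqrt d/L .$$
Since $L\ge C_\mu\ge\rho_{\max}^6$, Theorem 3.1 applies. Its certificate satisfies $\|g\|_{L^2_\mu}\le C\sqrt d/(n\rho_{\min})$ and
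$$\|\boldsymbol\Theta^{\rm NTK}_\mu[g]-\zeta_0\|_{L^2_\mu}\le\frac{Cn}L\|g\|_{L^2_\mu}+\frac{\|\zeta\|_{L^\infty}}L+\|\zeta-\zeta_0\|_{L^\infty}\le\frac{C\sqrt d}L\max\{\rho_{\min},\rho_{\min}^{-1}\}.$$
These are the certificate bounds required by Theorem D.1.

It remains to check that theorem's geometric condition. By Lemma B.3, $\sup|\ddot x|\le1/\Delta$ and $\operatorname{len}(\mathcal M)/\Delta\ge4$. Near pairs satisfy $d_{\mathcal M}\le2\angle$, and far pairs on one curve satisfy $d_{\mathcal M}\le(\operatorname{len}(\mathcal M)/\Delta)\angle$. We may therefore take $\Lambda=\operatorname{len}(\mathcal M)/\Delta$, and then $\Lambda^2\sup|\ddot x|^2\le G^3$.

Apply Theorem D.1 with $\delta^2$ in place of $\delta$, which changes only absolute constants. The total failure probability is at most $\delta/2+\delta^2\le\delta$. ∎

## Appendix B. Proof for the Certificate Problem

**Organization.** We first derive Theorem 3.1 from Lemmas B.1 and B.2. These rest on Lemma B.3, about curves, and Lemma C.1, about $F$, both of which are proved directly.

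Let $x_h$ be the point reached from $x$ by moving signed arc length $h$ along its curve. The maps $x\mapsto x_h$ form a group of bijections preserving $dx$. Set
$$v_h(x)=v(x_{-h}),\qquad w(x,y)=\min\{L,|x-y|^{-1}\}.$$
Our assumption on angles gives $\frac12|x-y|^2=1-\langle x,y\rangle\in[0,1]$ on $\mathcal M$.

By Lemma C.1(i), $F(z)=\sum_k a_kz^k$ with summable coefficients $a_k\ge0$. Consequently, for $0<b\le1$ and $v\in L^2$,
$$\iint F(b\langle x,y\rangle)v(x)v(y)\,dx\,dy=\sum_ka_kb^k\Big|\int x^{\otimes k}v(x)\,dx\Big|^2\ge0. \tag{B.1}$$
In particular, $\boldsymbol K$ is positive semidefinite, and $\boldsymbol K+\lambda$ is invertible on $L^2$ for every $\lambda>0$.

**Proof of Theorem 3.1.** Let $\lambda=L^{-5/4}$ and $v=(\boldsymbol K+\lambda)^{-1}\zeta$. Since $G\le L^{1/3}$ and $C_0$ is large, Lemma B.1 gives
$$\|v_h-v\|^2\le CL^{19/12}(\log L)\,h^2\|v\|^2\le L^{5/3}h^2\|v\|^2 .$$
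Lemma B.2 then gives $c\log L\,\|v\|^2\le\langle v,\boldsymbol Kv\rangle\le\langle v,\zeta\rangle$. Thus $\|v\|\le C\|\zeta\|/\log L$.

Put $g=2v/(n\rho)$. Since $\|\zeta\|\le\rho_{\min}^{-1/2}\|\zeta\|_{L^2_\mu}$,
$$\|g\|_{L^2_\mu}\le\frac{2\|v\|}{n\sqrt{\rho_{\min}}}\le\frac{C\|\zeta\|_{L^2_\mu}}{\rho_{\min}\,n\log L}.$$
Moreover, $\boldsymbol\Theta_\mu[g]=\boldsymbol Kv=\zeta-\lambda v$, and $\rho_{\max}\operatorname{len}(\mathcal M)\le L^{1/6}G\le L^{1/2}$. Therefore
$$\|\boldsymbol\Theta_\mu[g]-\zeta\|_{L^2_\mu}\le\lambda\sqrt{\rho_{\max}}\,\|v\|\le\frac{C\sqrt{\rho_{\max}\operatorname{len}(\mathcal M)}}{L^{5/4}\log L}\|\zeta\|_{L^\infty}\le\frac{\|\zeta\|_{L^\infty}}L .\qquad∎$$

**Lemma B.1 (The solution varies slowly).** *Let $L\ge8$ and $\lambda>0$. Suppose that $(\boldsymbol K+\lambda)v=\zeta$, where $\zeta$ is constant on each curve. Then for all $h\in\mathbb R$,*
$$\lambda\|v_h-v\|^2\le CG(\log L)\,h^2\|v\|^2 .$$

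**Proof.** Let
$$E(h)=\langle v_h,\boldsymbol Kv_h\rangle=\iint K(x_h,y_h)v(x)v(y)\,dx\,dy .$$
We have $\|v_h\|=\|v\|$ and $\langle v_h,\zeta\rangle=\langle v,\zeta\rangle=E(0)+\lambda\|v\|^2$. Expanding the quadratic form gives
$$\lambda\|v_h-v\|^2\le\langle v_h-v,(\boldsymbol K+\lambda)(v_h-v)\rangle=E(h)-E(0). \tag{B.2}$$

For $x\ne y$, write $K(x_h,y_h)=F(1-u)$, where $u=u(h)=\frac12|x_h-y_h|^2\in(0,1]$. By Lemmas B.3(iii) and C.1(ii),
$$|\partial_h^2K(x_h,y_h)|=|F''(1-u)(u')^2-F'(1-u)u''|\le C\Delta^{-2}w(x_h,y_h).$$
The same lemmas bound the first derivative by $CL/\Delta$. Since $w\le L$, we may differentiate $E$ twice under the integral.

Splitting into near and far points, Lemma B.3(i)–(ii) gives
$$\int w(x,y)\,dy\le\int_{-1}^1\min\{L,2/|s|\}\,ds+\frac{2\operatorname{len}(\mathcal M)}\Delta\le C\,\frac{\operatorname{len}(\mathcal M)}\Delta\log L .$$
Using $2|v(x)v(y)|\le v(x)^2+v(y)^2$, we conclude that $|E''(h)|\le CG\log L\,\|v\|^2$ for every $h$. By (B.2), $E$ has a minimum at $0$, so $E'(0)=0$. Taylor's theorem and (B.2) finish the proof. ∎

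**Lemma B.2 (Lower bound for slowly varying functions).** *Let $L\ge\max\{C_0,G^3\}$, with $C_0$ a sufficiently large absolute constant. If $v\in L^2$ satisfies $\|v_h-v\|\le L^{5/6}|h|\,\|v\|$ for all $h$, then*
$$\langle v,\boldsymbol Kv\rangle\ge c\log L\,\|v\|^2 .$$

**Proof.** Let $r=L^{-7/8}$. Lemma B.3(i) gives $\Delta^{-2}\le G\le L^{1/3}$, so $r<\Delta\le\tau_1<1/2$. With $z=\langle x,y\rangle$ and $u=1-z=\frac12|x-y|^2$, define
$$H(x,y)=F(z)-F((1-r^2)z)=\int_u^{u+r^2z}F'(1-s)\,ds. \tag{B.3}$$
Since $F'$ is nonnegative and nondecreasing on $[0,1)$, Lemma C.1(ii) gives, for $x\neq y$,
$$0\le H(x,y)\le r^2F'(1-u)\le Cr^2\,\frac{w(x,y)}{|x-y|^2}. \tag{B.4}$$

Now take $y=x_h$ with $3/L\le h\le r$. By Lemma B.3(ii), $h^2/8\le u\le h^2/2$. Hence $L^{-2}\le u\le1/8$ and $r^2z\ge r^2/2\ge u$. By (B.3) and Lemma C.1(iii),
$$H(x,x_h)\ge c\int_u^{2u}s^{-3/2}\,ds\ge c/h .$$
Therefore, for every $x$,
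$$m(x):=\int H(x,y)\,dy\ge c\log(rL/3)\ge c\log L. \tag{B.5}$$

By (B.1) with $b=1-r^2$, and by the symmetry of $H$,
$$\langle v,\boldsymbol Kv\rangle\ge\langle v,\boldsymbol Hv\rangle=\int m\,v^2\,dx-\frac12\iint H(x,y)\big(v(x)-v(y)\big)^2dx\,dy. \tag{B.6}$$
We bound the double integral using (B.4) and Lemma B.3(ii). Near pairs $y=x_h$ contribute at most
$$Cr^2\int_{-\tau_1}^{\tau_1}\min\{L,2/|h|\}\,\frac{\|v_{-h}-v\|^2}{h^2}\,dh\le Cr^2L^{5/3}\log L\,\|v\|^2=CL^{-1/12}\log L\,\|v\|^2 .$$
Far pairs have $H\le Cr^2\Delta^{-3}$, so they contribute at most
$$Cr^2G\|v\|^2\le CL^{-17/12}\|v\|^2 .$$
For large $C_0$, the two contributions total at most $\|v\|^2$. The claim follows from (B.5) and (B.6). ∎

**Lemma B.3 (Chords).**

(i) *We have $|\ddot x|\le1/\tau_1$ and $\Delta\le\tau_1<1/2$, and each curve has length at least $2\tau_1$. The map $h\mapsto x_h$ is a bijection from $(-\tau_1,\tau_1)$ onto the points near $x$.*

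(ii) *If $|h|<\tau_1$, then $|h|/2\le|x_h-x|\le|h|$. If $x,y$ are far, then $|x-y|\ge\Delta/2$.*

(iii) *For all $x,y\in\mathcal M$, the function $u(h)=\frac12|x_h-y_h|^2$ satisfies $|u'|\le8u/\Delta$ and $|u''|\le40u/\Delta^2$.*

**Proof.** Differentiating $|x|^2=|\dot x|^2=1$ gives $\langle x,\ddot x\rangle=-1$ and $\langle\dot x,\ddot x\rangle=0$. Thus $|\ddot x|^2\le1+\kappa^2\le4\hat\kappa^2\le\tau_1^{-2}$, and
$$|\dot x_h-\dot x|\le\frac{|h|}{\tau_1},\qquad |x_h-x-h\dot x|\le\frac{h^2}{2\tau_1}. \tag{B.7}$$
In particular, $x_h\ne x$ for $0<|h|<2\tau_1$, which gives the length bound and the bijection. The pair $x,x_{\tau_1}$ is therefore far, so $\Delta\le\angle(x,x_{\tau_1})\le\tau_1\le\pi/(2\sqrt{20})$. This proves (i). Part (ii) follows from (B.7), unit speed, and $|x-y|\ge\frac2\pi\angle(x,y)$.

By the group property, it suffices to prove (iii) at $h=0$. There
$$u'=\langle x-y,\dot x-\dot y\rangle,\qquad u''=|\dot x-\dot y|^2+\langle x-y,\ddot x\rangle+\langle y-x,\ddot y\rangle .$$
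So it is enough to show, for all $x,y$, that
$$|\dot x-\dot y|\le\frac{4|x-y|}\Delta,\qquad |\langle y-x,\ddot x\rangle|\le\frac{2|x-y|^2}{\Delta^2}.$$
For far pairs, use $|\dot x-\dot y|\le2$, $|\ddot x|\le1/\Delta$ and $1\le2|x-y|/\Delta$. For near pairs $y=x_h$, use (B.7), $|h|\le2|x-y|$ and $\langle y-x,\ddot x\rangle=\langle y-x-h\dot x,\ddot x\rangle$. ∎

## Appendix C. Bounds for the Kernel Function $F$

**Lemma C.1.** *Let $L\ge8$.*

(i) *On $[-1,1]$ we have $F(z)=\sum_{k\ge0}a_kz^k$, with $a_k\ge0$ and $\sum_k a_k=L$.*

(ii) *For $0<u\le1$, we have $uF'(1-u)+u^2F''(1-u)\le C\min\{L,u^{-1/2}\}$.*

(iii) *For $L^{-2}\le u\le1/2$, we have $F'(1-u)\ge cu^{-3/2}$.*

**Proof.** Define $q$ by $q(\cos t)=\cos\varphi(t)$. Then $q(0)=1/\pi$, $q(1)=1$, and
$$q'(z)=1-\frac{\arccos z}\pi=\frac12+\frac{\arcsin z}\pi .$$
So $q$ and $q'$ have nonnegative Taylor coefficients summing to $1$. This property is preserved by products and compositions. Since $F=\sum_{\ell=0}^{L-1}\prod_{j=\ell}^{L-1}q'\circ q^{[j]}$, part (i) follows. In particular, all derivatives of $F$ are nonnegative on $[0,1)$.

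For (ii) and (iii), we estimate the slope of $F$ between $z$ and $q(z)$. Let $0<t\le\pi/2$, and put
$$z=\cos t,\qquad t_j=\varphi^{[j]}(t),\qquad p_j=1-t_j/\pi .$$

*The increment of $z$.* Directly from the definition,
$$q(z)-z=\cos\varphi(t)-\cos t=\frac1\pi\int_0^ts\sin s\,ds\asymp t^3. \tag{C.1}$$
Thus $z<q(z)<1$, that is, $0<\varphi(t)<t$. As $t\to0$, the quantity (C.1) is asymptotic to $t^3/(3\pi)$. This gives first $\varphi(t)\sim t$ and then, by the mean value theorem, $t-\varphi(t)\sim t^2/(3\pi)$.

Hence $1/\varphi(t)-1/t$ extends to a positive continuous function on $[0,\pi/2]$, and so lies between two positive absolute constants. It follows that $\varphi(t)\asymp t$ and
$$\frac1{t_j}-\frac1{t_i}\asymp j-i\qquad(0\le i<j). \tag{C.2}$$

*The increment of $F$.* Replacing $z$ by $q(z)$ replaces each $p_j$ by $p_{j+1}$. Therefore
$$D:=F(q(z))-F(z)=\sum_{\ell=0}^{L-1}(p_L-p_\ell)\,p_{\ell+1}\cdots p_{L-1}, \tag{C.3}$$
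and every term is nonnegative. If we increase $p_L$ to $1$, the sum telescopes to $1-p_0\cdots p_{L-1}$. Thus $D\le1$.

Suppose in addition that $t\ge1/L$. Then (C.2) gives $t_j\asymp1/L$ for $L/4\le j\le L$. There are at least $L/8$ integers $\ell\in[L/4,L/2]$, and each satisfies
$$p_L-p_\ell=\frac{t_\ell t_L}\pi\Big(\frac1{t_L}-\frac1{t_\ell}\Big)\ge\frac cL,\qquad p_{\ell+1}\cdots p_{L-1}\ge\exp\Big(-\sum_{j=\ell+1}^{L-1}t_j\Big)\ge c .$$
Here we used $1-s/\pi\ge e^{-s}$ on $[0,\pi/2]$. Thus $D\ge c$ when $t\ge1/L$.

*Conclusion.* Convexity gives $F'(z)\le D/(q(z)-z)\le F'(q(z))$. By (C.1),
$$F'(\cos t)\le Ct^{-3}\quad(0<t\le\pi/2),\qquad F'(\cos\varphi(t))\ge ct^{-3}\quad(1/L\le t\le\pi/2). \tag{C.4}$$

The first bound says that $F'(1-u)\le Cu^{-3/2}$. Since $F''$ is nondecreasing, we also have $\frac u2F''(1-u)\le F'(1-u/2)\le Cu^{-3/2}$. Taylor's theorem gives $uF'(1-u)+\frac12u^2F''(1-u)\le F(1)=L$. Together these prove (ii).

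For (iii), we have $1-u\ge1/2>q(0)$, so $1-u=\cos\varphi(t)$ for some $t\in(0,\pi/2]$. Then $u\asymp\varphi(t)^2\asymp t^2$ and $t\ge\varphi(t)\ge\sqrt{2u}\ge1/L$. The second bound in (C.4) gives (iii). ∎

## Appendix D. Auxiliary Results

The following results are due to Buchanan, Gilboa and Wright. We state them in the two-curve form recorded in [2, Appendix G], in the setting of Section 2.1. They are used only in Appendix A.

**Theorem D.1** ([1, Theorem B.1], with $q_{\rm cert}=1$, $c_\lambda=1$, $K_\lambda=\Lambda$). *For any $C_5,C_6>0$ there are $C_1,\dots,C_4>0$ with the following property. Let $\Lambda\ge1$ satisfy $d_{\mathcal M}(x,y)\le\Lambda\angle(x,y)$ whenever $x,y$ lie on the same curve. Let $0<\delta\le1/e$, let $C_\mu$ be as in Theorem 3.2, and suppose that*
$$L\ge C_1\max\big\{C_\mu\log^9(1/\delta)\log^{24}\big(C_\mu n_0\log(1/\delta)\big),\ \Lambda^2\sup|\ddot x|^2\big\},$$
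$$n=C_2L^{99}\log^9(1/\delta)\log^{18}(Ln_0),\qquad N\ge L^{10},\qquad \frac{C_3}{nL^2}\le\tau\le\frac{C_4}{nL}.$$
*Put $R=\sqrt{\log(1/\delta)\log(nn_0)}$. Outside an event of probability at most $\delta$, the existence of $g\in L^2_\mu$ with*
$$\|\boldsymbol\Theta^{\rm NTK}_\mu[g]-\zeta_0\|_{L^2_\mu}\le\frac{C_5R}L\max\{\rho_{\min},\rho_{\min}^{-1}\},\qquad \|g\|_{L^2_\mu}\le\frac{C_6R}{n\rho_{\min}}$$
*implies that the network at iteration $\lfloor L^{39/44}/(n\tau)\rfloor$ has sign $f_\star$ everywhere on $\mathcal M$.*

**Theorem D.2** ([1, Theorem B.2, Lemmas C.11 and D.11]). *There are absolute constants $c,C>0$ with the following property. Suppose that $d\ge C\log(nn_0\operatorname{len}(\mathcal M))$ and $n\ge Cd^4L^5$, and let $\zeta,\Theta$ be as in (2.1). Then each of the following holds with probability at least $1-e^{-cd}$:*
$$\|\Theta-\Theta^{\rm NTK}\|_{L^\infty(\mathcal M\times\mathcal M)}\le\frac{Cn}L,\qquad \|f_{\theta_0}\|_{L^\infty(\mathcal M)}\le\sqrt d,\qquad \|\zeta_0-\zeta\|^2_{L^\infty(\mathcal M)}\le\frac d{L^2}+d^{5/2}\sqrt{\frac Ln}.$$
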